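# One Potential Function for Fast Proximal Gradient Descent on ℓ⁰ Regularization Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Yu (2019) showed that proximal gradient descent on a class of ℓ⁰ regularization problems eventually converges at rate $\mathcal O(1/m)$, and that two accelerated versions with support projection eventually converge at rate $\mathcal O(1/m^2)$. We give one short proof of all three theorems, with the original hypotheses and constants. It consists of an observation about hard thresholding and a single potential inequality for the smooth part of the objective. This inequality gives both rates, the convergence of the unaccelerated iterates, and the criticality of their limit. No sufficient decrease lemma for the regularized objective, subdifferential calculus, or decomposition into subsequences is needed.

## 1 INTRODUCTION

Penalizing the number of nonzero coefficients is a direct way to learn a sparse model, but it makes the objective non-convex and discontinuous. We study the problem

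$$\min_{\mathbf x\in\mathbb R^n}F(\mathbf x)=g(\mathbf x)+\lambda\|\mathbf x\|_0,\qquad\lambda>0,\tag{1}$$

under the two conditions of Yang and Yu (2019):

(a) $g$ is convex, and $\|\nabla g(\mathbf x)\|_\infty\le G$ for all $\mathbf x$;

(b) $\nabla g$ is $L$-Lipschitz in the Euclidean norm.

On this problem, Proximal Gradient Descent (PGD) is iterative hard thresholding (Blumensath and Davies, 2008; Lu, 2014). Yang and Yu (2019) introduced Nonmonotone and Monotone Accelerated PGD with Support Projection (NAPGD-SP and MAPGD-SP). Their main results, Theorems 2, 3 and 4, give convergence rates for these three algorithms. Related accelerated schemes are analyzed by Wu et al. (2021), Yang and Li (2023) and Sun and Yang (2023). Zhang and Liu (2023) adapt the analysis to rank regularization.

### 1.1 Main Results

We prove the following by one argument.

- Theorem 1 contains Theorem 2 of Yang and Yu (2019). If the PGD sequence has a limit point, then it converges to that point, the point is critical, and the objective gap is $\mathcal O(1/m)$.
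- Theorem 2 contains their Theorems 3 and 4. For NAPGD-SP and MAPGD-SP, the objective gap to any limit point is $\mathcal O(1/m^2)$.

The original analysis uses a support shrinkage lemma for each algorithm, a sufficient decrease inequality for $F$, a lemma on subsequences with shrinking support, and a subgradient identity for the penalty. It then treats the three rates separately. In the detailed version of this route given by Zhang and Liu (2023), further arguments identify the support of the limit and prove criticality by a limit of subgradients. This comparison is based on that version and on the main text of Yang and Yu (2019), whose supplementary document we have not seen.

Three choices shorten the proof. First, we work with $g$ and view thresholding as a coordinate projection, so the penalty is never differentiated. Second, we treat PGD as the accelerated iteration with $t_k\equiv1$, so one computation covers all three algorithms. Third, we leave the comparison point and the starting index of the potential free. Varying the comparison point proves criticality, and varying the starting index proves convergence of the PGD iterates.

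The ingredients have known sources. The closest work for PGD is Lu (2014, Theorems 2.2 and 3.3), from which we take the restriction to the final coordinate subspace and the use of the threshold to preserve the support in the limit. That analysis does not need a bounded gradient, but it uses sufficient decrease, requires a step size strictly below $1/L$, and does not cover momentum. Support shrinkage is the idea of Yang and Yu (2019). Yang and Li (2023) also deduce minimality of limit points from a rate.

The potential is that of Nesterov (1983) and Beck and Teboulle (2009a,b), with weights of the kind used by Nesterov (2005) and Kim and Fessler (2018). Such proofs are surveyed by Bansal and Gupta (2019) and by d'Aspremont et al. (2021), who point out that the comparison point need not be a minimizer. Our contribution is to show that one such inequality replaces the rest of the analysis.

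### 1.2 Notations

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\mathrm{supp}(\mathbf v)=\{j:\mathbf v_j\ne0\}$. The projection $\mathbf P_{\mathbf S}$ sets the entries outside $\mathbf S$ to zero. The hard thresholding operator $T_\theta$ sets the entries of absolute value at most $\theta$ to zero and keeps the others. A limit point is the limit of a subsequence. Throughout, the step size $s$ and the threshold $\theta$ satisfy

$$0<s\le\min\Big\{\frac{2\lambda}{G^2},\frac1L\Big\},\qquad\theta=\sqrt{2\lambda s},\tag{2}$$

so that $sG\le\theta$ and $sL\le1$. The only outside result we use is the following basic property of a convex function with $L$-Lipschitz gradient (Nesterov, 2004, Theorem 2.1.5):

$$0\le g(\mathbf y)-g(\mathbf u)-\langle\nabla g(\mathbf u),\mathbf y-\mathbf u\rangle\le\frac L2\|\mathbf y-\mathbf u\|^2\qquad\text{for all }\mathbf u,\mathbf y.\tag{3}$$

## 2 ALGORITHMS

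### 2.1 Proximal Gradient Descent

Starting from $\mathbf x^{(0)}$, PGD computes

$$\mathbf x^{(k+1)}=T_\theta\big(\mathbf x^{(k)}-s\nabla g(\mathbf x^{(k)})\big),\qquad k\ge0.\tag{4}$$

### 2.2 Accelerated Versions with Support Projection

Let $t_0=0$ and $t_{k+1}=\frac12\big(1+\sqrt{1+4t_k^2}\big)$ for $k\ge0$. Then $t_1=1$, $t_{k+1}\ge t_k+\frac12$, and

$$t_{k-1}^2=t_k(t_k-1),\qquad t_k\ge\frac{k+1}2\qquad(k\ge1).\tag{5}$$

Both accelerated algorithms start from $\mathbf z^{(1)}=\mathbf x^{(1)}=\mathbf x^{(0)}$ and compute, for $k\ge1$,

$$\mathbf u^{(k)}=\mathbf x^{(k)}+\frac{t_{k-1}}{t_k}(\mathbf z^{(k)}-\mathbf x^{(k)})+\frac{t_{k-1}-1}{t_k}(\mathbf x^{(k)}-\mathbf x^{(k-1)}),\tag{6}$$

$$\mathbf w^{(k)}=\mathbf P_{\mathrm{supp}(\mathbf z^{(k)})}(\mathbf u^{(k)}),\qquad\mathbf z^{(k+1)}=T_\theta\big(\mathbf w^{(k)}-s\nabla g(\mathbf w^{(k)})\big).\tag{7}$$

NAPGD-SP *accepts* every step, that is, it sets $\mathbf x^{(k+1)}=\mathbf z^{(k+1)}$. MAPGD-SP accepts the step if $F(\mathbf z^{(k+1)})\le F(\mathbf x^{(k)})$, and otherwise sets $\mathbf x^{(k+1)}=\mathbf x^{(k)}$.

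For PGD we put $t_k\equiv1$ and $\mathbf z^{(k)}=\mathbf x^{(k)}$. Then PGD also satisfies (6) and (7) for $k\ge1$, with every step accepted.

We say that a run *stalls* if it accepts only finitely many steps. Only MAPGD-SP can stall.

## 3 ANALYSIS OF PROXIMAL GRADIENT DESCENT AND ITS ACCELERATED VERSIONS

We first state two lemmas that apply to all three algorithms, and then the convergence theorems.

### 3.1 Final Support and Potential

**Lemma 1.** (Gradient steps on the final support) *If the run does not stall, there are an index $K\ge1$ and a set $\mathbf S^*$ with the following properties. Let*

$$E=\{\mathbf v:\mathrm{supp}(\mathbf v)\subseteq\mathbf S^*\},\qquad C=\{\mathbf v\in E:|\mathbf v_j|\ge\theta\text{ for all }j\in\mathbf S^*\}.$$

*Then $\mathbf x^{(k)},\mathbf z^{(k)}\in C$ for $k\ge K$. For $k>K$ we have $\mathbf u^{(k)}\in E$ and*

$$\mathbf z^{(k+1)}=\mathbf u^{(k)}-s\,\mathbf P_{\mathbf S^*}\nabla g(\mathbf u^{(k)}),\qquad g(\mathbf x^{(k+1)})\le g(\mathbf z^{(k+1)}).\tag{8}$$

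For such a run, fix any $k_0>K$. For $k\ge k_0$, let $A_k=k-k_0$ for PGD and $A_k=t_{k-1}^2$ for the accelerated algorithms. Define

$$\mathbf p^{(k)}=t_{k-1}\mathbf z^{(k)}-(t_{k-1}-1)\mathbf x^{(k-1)},\qquad\Phi_k(\mathbf v)=A_k\big(g(\mathbf x^{(k)})-g(\mathbf v)\big)+\frac1{2s}\|\mathbf p^{(k)}-\mathbf v\|^2.\tag{9}$$

**Lemma 2.** (Decrease of the potential) *For every $\mathbf v\in E$ and $k\ge k_0$, we have $\Phi_{k+1}(\mathbf v)\le\Phi_k(\mathbf v)$.*

### 3.2 Convergence Rates

A point is *critical* if $\mathbf 0$ belongs to the limiting subdifferential of $F$ there. Every local minimizer $\mathbf x$ is critical. Indeed, it satisfies $\liminf_{\mathbf y\to\mathbf x}(F(\mathbf y)-F(\mathbf x))/\|\mathbf y-\mathbf x\|\ge0$. This says that $\mathbf 0$ is a Fréchet subgradient, and hence a limiting one.

**Theorem 1.** (Convergence of PGD) *Assume (a), (b) and (2), and let $\mathbf x^*$ be a limit point of the PGD sequence. Then $\mathbf x^{(k)}\to\mathbf x^*$, and $\mathbf x^*$ is a local minimizer, hence a critical point, of $F$. For every sufficiently large $k_0$ and all $m\ge k_0$,*

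$$F(\mathbf x^{(m+1)})-F(\mathbf x^*)\le\frac{\|\mathbf x^{(k_0)}-\mathbf x^*\|^2}{2s(m-k_0+1)}.\tag{10}$$

**Theorem 2.** (Convergence of NAPGD-SP and MAPGD-SP) *Assume (a), (b) and (2), and let $\mathbf x^*$ be a limit point of the sequence $\{\mathbf x^{(k)}\}$ of either algorithm. For every sufficiently large $k_0$ and all $m\ge k_0$,*

$$F(\mathbf x^{(m+1)})-F(\mathbf x^*)\le\frac4{(m+1)^2}W^{(k_0)},\tag{11}$$

*where*

$$W^{(k_0)}=\frac1{2s}\big\|(t_{k_0-1}-1)\mathbf x^{(k_0-1)}-t_{k_0-1}\mathbf z^{(k_0)}+\mathbf x^*\big\|^2+t_{k_0-1}^2\big(F(\mathbf x^{(k_0)})-F(\mathbf x^*)\big).$$

*Moreover, $\mathbf x^*$ is a local minimizer of $F$ if the run does not stall.*

**Remark 1.** For NAPGD-SP we have $\mathbf z^{(k_0)}=\mathbf x^{(k_0)}$, so $W^{(k_0)}$ is the constant $V^{(k_0)}$ of Yang and Yu (2019, Theorem 3). Local minimality is not part of their statements. Like their theorems, ours give no explicit bound on $k_0$.

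## 4 ROADMAP AND DETAILS OF PROOFS

A zero entry of $\mathbf z^{(k)}$ stays zero, so thresholding eventually acts as a fixed projection. This gives Lemma 1. Lemma 2 then follows from (3) by completing a square, and both theorems are read off from Lemma 2.

*Proof of Lemma 1.* If $\mathbf z^{(k)}_j=0$, then $\mathbf w^{(k)}_j=0$. The $j$-th entry of $\mathbf w^{(k)}-s\nabla g(\mathbf w^{(k)})$ then has absolute value at most $sG\le\theta$, so $\mathbf z^{(k+1)}_j=0$. The finite sets $\mathrm{supp}(\mathbf z^{(k)})$ are therefore nested, and they eventually equal a fixed set $\mathbf S^*$. As an output of $T_\theta$, the vector $\mathbf z^{(k)}$ lies in $C$ for all large $k$.

Since the run does not stall, we can choose $K$ such that $\mathbf x^{(K)}=\mathbf z^{(K)}$ and $\mathbf z^{(k)}\in C$ for all $k\ge K$. Each $\mathbf x^{(k+1)}$ equals $\mathbf x^{(k)}$ or $\mathbf z^{(k+1)}$, so $\mathbf x^{(k)}\in C$ for all $k\ge K$.

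Let $k>K$. By (6), $\mathbf u^{(k)}\in E$, and so $\mathbf w^{(k)}=\mathbf u^{(k)}$. The thresholding in (7) keeps exactly the entries in $\mathbf S^*$, which gives the equality in (8). The inequality in (8) holds because $F(\mathbf x^{(k+1)})\le F(\mathbf z^{(k+1)})$ in every algorithm and $F=g+\lambda|\mathbf S^*|$ on $C$. □

*Proof of Lemma 2.* Write $\mathbf x,\mathbf u,\mathbf p,t,A$ for the quantities with index $k$, and let $\mathbf d=\mathbf P_{\mathbf S^*}\nabla g(\mathbf u)$. Equation (6) says that $t\mathbf u=(t-1)\mathbf x+\mathbf p$. Hence, by (8),

$$\mathbf p^{(k+1)}=t(\mathbf u-s\mathbf d)-(t-1)\mathbf x=\mathbf p-st\,\mathbf d.\tag{12}$$

We also have

$$A_{k+1}=A+t\ge t^2,\qquad A(\mathbf u-\mathbf x)=t(\mathbf p-\mathbf u).\tag{13}$$

For the accelerated algorithms, this follows from $A=t(t-1)$ and $(t-1)(\mathbf u-\mathbf x)=\mathbf p-\mathbf u$. For PGD, it follows from $A\ge0$, $t=1$ and $\mathbf u=\mathbf x=\mathbf p$.

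The vectors $\mathbf d$ and $\nabla g(\mathbf u)$ have the same inner product with every vector of $E$. Thus (3), (8) and $sL\le1$ give

$$g(\mathbf x^{(k+1)})\le g(\mathbf u)-\frac s2\|\mathbf d\|^2,\qquad g(\mathbf u)-g(\mathbf y)\le\langle\mathbf d,\mathbf u-\mathbf y\rangle\quad(\mathbf y\in E).\tag{14}$$

Combining (12), (13) and (14), with $\mathbf y=\mathbf x$ and $\mathbf y=\mathbf v$, we obtain

$$\begin{aligned}
&A_{k+1}\big(g(\mathbf x^{(k+1)})-g(\mathbf v)\big)-A\big(g(\mathbf x)-g(\mathbf v)\big)\\
&\qquad\le A\big(g(\mathbf u)-g(\mathbf x)\big)+t\big(g(\mathbf u)-g(\mathbf v)\big)-\frac{st^2}2\|\mathbf d\|^2\\
&\qquad\le\big\langle\mathbf d,\,A(\mathbf u-\mathbf x)+t(\mathbf u-\mathbf v)\big\rangle-\frac{st^2}2\|\mathbf d\|^2\\
&\qquad=t\langle\mathbf d,\mathbf p-\mathbf v\rangle-\frac{st^2}2\|\mathbf d\|^2
=\frac1{2s}\Big(\|\mathbf p-\mathbf v\|^2-\|\mathbf p^{(k+1)}-\mathbf v\|^2\Big).
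\end{aligned}$$

This is the claim. □

*Proof of Theorems 1 and 2.* If MAPGD-SP stalls, then $\mathbf x^{(k)}=\mathbf x^*$ for all large $k$. For large $k_0$, the left side of (11) is then zero and $W^{(k_0)}\ge0$, so (11) holds.

In every other case the lemmas apply. The set $C$ is closed, so $\mathbf x^*\in C$. Therefore $F(\mathbf x^{(k)})-F(\mathbf x^*)=g(\mathbf x^{(k)})-g(\mathbf x^*)$ for $k\ge K$. By Lemma 2,

$$g(\mathbf x^{(m+1)})-g(\mathbf v)\le\frac{\Phi_{k_0}(\mathbf v)}{A_{m+1}}\qquad(\mathbf v\in E,\ m\ge k_0>K).\tag{15}$$

*Minimality.* Let $m\to\infty$ in (15) along a subsequence with $\mathbf x^{(m+1)}\to\mathbf x^*$. Since $A_{m+1}\to\infty$, the point $\mathbf x^*$ minimizes $g$ on $E$. Every $\mathbf y$ close enough to $\mathbf x^*$ satisfies $\mathrm{supp}(\mathbf y)\supseteq\mathbf S^*$ and $g(\mathbf y)>g(\mathbf x^*)-\lambda$. Either $\mathrm{supp}(\mathbf y)=\mathbf S^*$, in which case $g(\mathbf y)\ge g(\mathbf x^*)$, or $\mathbf y$ pays an additional penalty of at least $\lambda$. In both cases $F(\mathbf y)\ge F(\mathbf x^*)$.

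*Rates.* Take $\mathbf v=\mathbf x^*$ in (15). For PGD we have $A_{k_0}=0$, $\mathbf p^{(k_0)}=\mathbf x^{(k_0)}$ and $A_{m+1}=m-k_0+1$, which gives (10). For the accelerated algorithms we have $\Phi_{k_0}(\mathbf x^*)=W^{(k_0)}$, which is nonnegative because $\mathbf x^*$ minimizes $g$ on $E$. Since $A_{m+1}=t_m^2\ge(m+1)^2/4$, we obtain (11).

*Convergence of PGD.* For all $m\ge k_0>K$, minimality on $E$ and Lemma 2 give

$$\|\mathbf x^{(m)}-\mathbf x^*\|^2\le2s\,\Phi_m(\mathbf x^*)\le2s\,\Phi_{k_0}(\mathbf x^*)=\|\mathbf x^{(k_0)}-\mathbf x^*\|^2.$$

As $\mathbf x^*$ is a limit point, we can choose $k_0$ to make the right side arbitrarily small. Hence $\mathbf x^{(m)}\to\mathbf x^*$. □

## 5 DISCUSSION ABOUT STALLED RUNS

The following example is not needed for the proofs. It shows that MAPGD-SP can stall at a point that is not critical, so the condition in the last sentence of Theorem 2 cannot be dropped.

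Take $n=1$ and $\lambda=s=G=L=1$, so that $\theta=\sqrt2$. Define $\beta_k=(t_{k-1}-1)/t_k$, $\delta_1=0$ and $\delta_{k+1}=1+\beta_k\delta_k$. The numbers $\delta_k$ are nonnegative. They are also unbounded, since otherwise $\beta_k\to1$ would give $\delta_{k+1}-\delta_k\to1$. Choose $N$ with $c:=\beta_N\delta_N\ge4$, and set

$$g(x)=H(x-c+1),\qquad x^{(0)}=c+\delta_2+\dots+\delta_N,$$

where $H(r)=r^2/2$ for $|r|\le1$ and $H(r)=|r|-\frac12$ otherwise.

By induction, $x^{(k)}=z^{(k)}=c+\sum_{i=k+1}^N\delta_i$ for $1\le k\le N$. Indeed, for $k<N$ the gradient is evaluated at $x^{(k)}-\delta_{k+1}+1\ge c+1$, where $g'=1$. Thus $z^{(k+1)}=x^{(k)}-\delta_{k+1}\ge c$, and the step is accepted.

At step $N$ we have $u^{(N)}=c-\beta_N\delta_N=0$, so $z^{(N+1)}=T_\theta(1)=0$, and all later $z^{(k)}$ vanish. Since $F(0)=c-\frac32>\frac32=F(c)$, no further step is accepted. The run stalls at $x^*=c$. Near this point $F$ is continuously differentiable, and $F'(c)=1$.

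## 6 CONCLUSION

The three convergence theorems of Yang and Yu (2019) follow from one potential inequality on the final coordinate subspace. The algorithms differ only in the weights of the potential and in the possibility of stalling, where the rate is immediate. The same inequality shows that every limit point of a run that does not stall is a local minimizer of the ℓ⁰ regularized objective.
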